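\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*), align=left}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Closest-Pair Proof of the Convergence Rate for Adaptive-Metric Outer Approximation in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alshahrani recently proved that norm-minimization-based outer approximation with $q$ objectives has Hausdorff error $O(k^{2/(1-q)})$ after $k$ cuts, even when the scalarization metric changes at every iteration within fixed spectral bounds. We give a short, self-contained proof. Follow the outward normal ray of each cut until it meets a fixed sphere, and take the two cuts whose endpoints are closest. Two lines of inequalities for this one pair bound the error. The argument needs no preliminary convergence theorem, no case distinction on the normals, and no packing estimate for general convex surfaces. It gives the original bound from an explicit iteration onward and divides its asymptotic constant by four. It also applies to arbitrary norms.
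\end{abstract}

\section{Introduction}

A convex vector optimization problem asks for the minimization of a map $\Gamma:X\to\mathbb{R}^q$ in the order defined by a cone $C$. Its trade-offs are described by the \emph{upper image}
\[
P:=\Gamma(X)+C,
\]
a convex set that can rarely be computed exactly. \emph{Outer approximation} methods, which go back to Benson~\cite{benson}, enclose it in a polyhedron and tighten the enclosure one halfspace at a time.

The algorithm of Ararat, Ulus and Umer~\cite{auu22,auu24} maintains a polytope $A_k$ around a compact slice $A$ of $P$. It finds the vertex farthest from $A$ and cuts it off by a hyperplane through its nearest point in $A$. For the Euclidean norm, the Hausdorff error $E_k$ is $O(k^{2/(1-q)})$~\cite[Thm.~7.2]{auu24}. Alshahrani~\cite{adaptive} lets the norm at iteration $k$ be induced by a matrix $M_k$ with $mI\preceq M_k\preceq MI$, while $E_k$ remains Euclidean. The main result there~\cite[Thm.~14]{adaptive} states that, unless the algorithm reaches $A$, for every $\varepsilon>0$ and all sufficiently large $k$,
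\begin{equation}\label{eq:known}
E_k\le(1+\varepsilon)\,\frac{\bar\lambda(A)}{\theta}\,k^{\frac{2}{1-q}},
\qquad
\theta:=\sqrt{\frac mM},
\qquad
\bar\lambda(A):=16R\Bigl(\frac{q\pi_q}{\pi_{q-1}}\Bigr)^{\frac{2}{q-1}}.
\end{equation}
Here $R$ is the circumradius of $A$ and $\pi_q$ is the volume of the $q$-dimensional unit ball.

The proof in~\cite{adaptive} has several stages. A separate compactness argument first shows that $E_k\to0$. The cuts are then represented by points on the boundary of a parallel body of $A$. These points are shown to be eventually well separated, by an argument in two cases that relies on~\cite[Lemma~7.4]{auu24}. They are counted with a packing bound for convex surfaces~\cite[Lemma~7.10]{auu24}. Finally, the count is inverted and two auxiliary parameters are removed, one by a limit and one by optimization. The related analyses for $\ell_p$-norms~\cite{lp} and for batches of cuts~\cite{batch} follow the same scheme and also refer to~\cite{auu24} for the separation step. Our aim is to replace this chain by a direct computation with a single pair of cuts.

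The geometric tools are classical. Dudley~\cite{dudley} obtained approximating polytopes of order $k^{2/(1-q)}$ by projecting a net from an enclosing sphere onto the body; see also the exposition of Har-Peled and Jones~\cite{harpeled}. We borrow his sphere and its normal rays, although here the algorithm chooses the points and they need not form a net. Bronshtein and Ivanov~\cite{bi} used a parallel body instead. Adding two support inequalities to compare points moved along their normals, as we do in~\eqref{eq:pair}, is standard in that setting; see \cite[Lemma~3]{nnr} and \cite[Lemma~7]{lp}. Adaptive schemes for nonsmooth bodies were analyzed by Kamenev~\cite{kamenev} and Lotov et al.~\cite[Ch.~8]{lotov}, on which~\cite{auu24} builds. From~\cite{auu24,adaptive} we keep two elementary observations, both verified below: each cut is deep compared with the current error, and each selected vertex satisfies all earlier cuts.

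This paper makes two contributions.
\begin{enumerate}
\item (Section~\ref{sec:convergence}, Theorem~\ref{thm:rate}) We prove~\eqref{eq:known} from first principles. The proof gives a non-asymptotic inequality, which shows that~\eqref{eq:known} holds with $\varepsilon=0$ beyond an explicit index depending only on $q$ and $\theta$, and that $\bar\lambda(A)$ can be replaced by $\bar\lambda(A)/4$ when $\varepsilon>0$.
\item (Section~\ref{sec:convergence}, Corollary~\ref{cor:norms}) The same proof covers arbitrary norms, fixed or varying. This answers the question in~\cite[Section~7]{lp} of whether the exponent extends beyond inner-product and $\ell_p$-norms.
\end{enumerate}

Section~\ref{sec:preliminaries} fixes the setting. Section~\ref{sec:framework} describes the algorithm and estimates a single cut. Section~\ref{sec:convergence} proves the rate, and Section~\ref{sec:conclusion} lists what remains open.

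\section{Preliminaries and Problem Setting}\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^q$, $\mathbb{B}$ for its closed unit ball, and $\mathbb{S}^{q-1}$ for the unit sphere, whose area is $q\pi_q$. A symmetric positive definite matrix $Q$ defines the norm $\|z\|_Q:=\sqrt{z^\top Qz}$, and $mI\preceq Q\preceq MI$ means that its eigenvalues lie in $[m,M]$. For nonempty compact sets $A\subseteq B$, the Euclidean Hausdorff distance is
\[
\delta_H(B,A)=\min\{r\ge0:\ B\subseteq A+r\mathbb{B}\}.
\]

In~\cite{auu24,adaptive}, the set to be approximated is the compact convex slice $A=P\cap\{y:\bar w^\top y\le\gamma\}$, for suitable $\bar w$ and $\gamma$. The scalarization at a point $v$ is
\begin{equation}\label{eq:scalarization}\tag{$\mathrm P_Q(v)$}
\min_{x\in X,\ z\in\mathbb{R}^q}\ \|z\|_Q
\quad\text{s.t.}\quad v+z\in\Gamma(x)+C,\quad \bar w^\top(v+z)\le\gamma .
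\end{equation}
A displacement $z$ is feasible for some $x$ exactly when $v+z\in A$. Hence \eqref{eq:scalarization} finds the $\|\cdot\|_Q$-nearest point of $A$ to $v$. The data $\Gamma$, $X$ and $C$ play no further role, and we retain only the following hypotheses of~\cite[Thm.~14]{adaptive}.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The dimension is $q\ge2$, and:
\begin{enumerate}
\item[(a)] $A\subset\mathbb{R}^q$ is nonempty, compact and convex, and the smallest ball containing it has radius $R>0$;
\item[(b)] the initial approximation $A_0\supseteq A$ is a compact polytope;
\item[(c)] the symmetric matrices $M_k$ satisfy $mI\preceq M_k\preceq MI$, where $0<m\le M<\infty$.
\end{enumerate}
\end{assumption}

We place the origin at the center of the ball in (a), so that $A\subseteq R\mathbb{B}$, and define $\theta$ and $\bar\lambda(A)$ as in~\eqref{eq:known}. The matrices may depend on earlier iterations in any way. The regularized running average of~\cite{adaptive} is one example, with $m=\varepsilon_0$ and $M=\varepsilon_0+1$ for a regularization parameter $\varepsilon_0>0$.

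\section{Adaptive-Metric Framework}\label{sec:framework}

\subsection{Outer Approximation Algorithm}

Iteration $k\ge0$ of the algorithm of~\cite{adaptive} solves $(\mathrm P_{M_k}(v))$ exactly at each vertex $v$ of $A_k$. This gives a displacement $z^v$ of least $M_k$-norm with $v+z^v\in A$. The algorithm selects a vertex $v^k$ maximizing $\|z^v\|_{M_k}$, and we write $z^k:=z^{v^k}$. If $z^k=0$, then all vertices lie in $A$ and the algorithm terminates. Otherwise it sets
\[
y^k:=v^k+z^k\in A,\qquad
n^k:=\frac{M_kz^k}{\|M_kz^k\|},\qquad
H_{k+1}:=\{y:\ (n^k)^\top(y-y^k)\ge0\},\qquad
A_{k+1}:=A_k\cap H_{k+1}.
\]
The error is $E_k:=\delta_H(A_k,A)$.

\subsection{Distance Proxy and Cut Depth}

The metric enters the analysis only through the next lemma. Its second part is the estimate in Step~1 of the proof of~\cite[Thm.~14]{adaptive}, expressed through a single quantity $D_k$.

\begin{lemma}[Validity and depth of a cut]\label{lem:cut}
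Suppose that $z^k\ne0$, and put $D_k:=\|z^k\|_{M_k}/\sqrt m$. Then:
\begin{enumerate}
\item $A\subseteq H_{k+1}$. Consequently $A\subseteq A_{k+1}\subseteq A_k$ and $E_{k+1}\le E_k$.
\item $\|z^k\|\le D_k$, \ $E_k\le D_k$, \ and \ $(n^k)^\top z^k\ge\theta D_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y\in A$, the function $t\mapsto\|z^k+t(y-y^k)\|_{M_k}^2$ on $[0,1]$ is smallest at $t=0$, because $A$ is convex. Its derivative there, $2(M_kz^k)^\top(y-y^k)$, is therefore nonnegative. The inclusions follow by induction.

(ii) Every vertex $v$ of $A_k$ satisfies $\|z^v\|\le\|z^v\|_{M_k}/\sqrt m\le D_k$. So the convex set $A+D_k\mathbb{B}$ contains all vertices, and hence contains $A_k$. Finally, $\|M_kz^k\|\le\sqrt M\,\|M_k^{1/2}z^k\|=\sqrt M\,\|z^k\|_{M_k}$ gives
\[
(n^k)^\top z^k=\frac{\|z^k\|_{M_k}^2}{\|M_kz^k\|}\ge\frac{\|z^k\|_{M_k}}{\sqrt M}=\theta D_k.\qedhere
\]
\end{proof}

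In particular, the algorithm terminates at iteration $k$ exactly when $A_k=A$.

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Closest Pairs on a Sphere}

For $k\ge1$, define
\[
\sigma_k:=\Bigl(\frac{q\pi_q}{k\,\pi_{q-1}}\Bigr)^{\frac1{q-1}},
\qquad\text{so that}\qquad
\bar\lambda(A)\,k^{\frac2{1-q}}=16R\sigma_k^2 .
\]
The only counting we need is the usual area comparison for spherical caps.

\begin{lemma}[Pigeonhole principle on the sphere]\label{lem:sphere}
Among any $k+1$ points of $\mathbb{S}^{q-1}$, with repetitions allowed, some two are at distance at most $2\sigma_k$.
\end{lemma}

\begin{proof}
Let $2\alpha\in[0,\pi]$ be the least angle between two of the points; their distance is $2\sin\alpha$. The open caps of angular radius $\alpha$ around the $k+1$ points are disjoint. Each projects orthogonally onto a $(q-1)$-dimensional ball of radius $\sin\alpha$, and projection does not increase area. Thus $(k+1)\,\pi_{q-1}(\sin\alpha)^{q-1}\le q\pi_q$, and $\sin\alpha\le\sigma_k$.
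\end{proof}

\subsection{Convergence Rate}

\begin{theorem}[Convergence rate of the adaptive-metric algorithm]\label{thm:rate}
Under Assumption~\ref{ass:standing}, every iterate $A_k$ with $k\ge1$ and $4\sigma_k<\theta$ satisfies
\begin{equation}\label{eq:main}
E_k\ \le\ \frac{4R\sigma_k^2}{\theta-4\sigma_k}\ =\ \frac{\bar\lambda(A)}{4(\theta-4\sigma_k)}\,k^{\frac2{1-q}}.
\end{equation}
In particular, either the algorithm reaches $A$ in finitely many steps, or
\begin{equation}\label{eq:explicit}
E_k\ \le\ \frac{\bar\lambda(A)}{\theta}\,k^{\frac2{1-q}}
\qquad\text{for all }k\ \ge\ \frac{q\pi_q}{\pi_{q-1}}\Bigl(\frac{16}{3\theta}\Bigr)^{q-1}.
\end{equation}
In the latter case, also $\limsup_{k\to\infty}k^{2/(q-1)}E_k\le\bar\lambda(A)/(4\theta)$.
\end{theorem}

\begin{proof}
Write $\sigma:=\sigma_k$. We may assume $E_k>0$, so that each of the iterations $0,\dots,k$ produces a cut.

\emph{Step 1 (choice of two cuts).} For $\ell=0,\dots,k$, the ray from $y^\ell\in R\mathbb{B}$ in the direction $-n^\ell$ meets the sphere $2R\,\mathbb{S}^{q-1}$ at a point
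\[
p^\ell=y^\ell-t_\ell\,n^\ell,\qquad t_\ell\ge R.
\]
By Lemma~\ref{lem:sphere}, there are $i<j\le k$ with $\|p^i-p^j\|\le4R\sigma$. Put $d:=n^j-n^i$. Since the normals are unit vectors, $d^\top n^j=-d^\top n^i=\frac12\|d\|^2$.

\emph{Step 2 (the two cuts nearly coincide).} Both $y^i$ and $y^j$ lie in $A$, so $(n^j)^\top(y^i-y^j)\ge0$ and $(n^i)^\top(y^j-y^i)\ge0$ by Lemma~\ref{lem:cut}(i). Adding these inequalities gives
\begin{equation}\label{eq:pair}
0\ \le\ d^\top(y^i-y^j)\ =\ d^\top(p^i-p^j)-\frac{t_i+t_j}{2}\,\|d\|^2\ \le\ R\,\|d\|\,\bigl(4\sigma-\|d\|\bigr)\ \le\ 4R\sigma^2 .
\end{equation}
In particular, $\|d\|\le4\sigma$.

\emph{Step 3 (the later cut is shallow).} The vertex $v^j$ survived the earlier cut, that is, $v^j\in A_j\subseteq H_{i+1}$. Using in turn Lemma~\ref{lem:cut}(ii), $y^i\in H_{j+1}$ and $v^j\in H_{i+1}$, we obtain
\begin{equation}\label{eq:depth}
\begin{aligned}
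\theta D_j\ \le\ (n^j)^\top(y^j-v^j)\ \le\ (n^j)^\top(y^i-v^j)\ &\le\ d^\top(y^i-v^j)\\
&=\ d^\top(y^i-y^j)+d^\top z^j\ \le\ 4R\sigma^2+4\sigma D_j ,
\end{aligned}
\end{equation}
where the last inequality uses Step~2 and $\|z^j\|\le D_j$. Hence $E_k\le E_j\le D_j\le4R\sigma^2/(\theta-4\sigma)$, which is~\eqref{eq:main}.

The condition on $k$ in~\eqref{eq:explicit} says that $\sigma_k\le3\theta/16$, or equivalently $4(\theta-4\sigma_k)\ge\theta$. The last claim follows from $\sigma_k\to0$.
\end{proof}

Inequality~\eqref{eq:explicit} implies~\eqref{eq:known} for every $\varepsilon>0$, so this completes the proof of~\cite[Thm.~14]{adaptive}.

\begin{remark}[Sources of the simplification]
Three changes remove the auxiliary results used in~\cite{adaptive}. First, the rays may have different lengths, since only $t_i+t_j\ge2R$ matters in~\eqref{eq:pair}. The count can therefore take place on a round sphere rather than on a surface that depends on $A$. Second, \eqref{eq:pair} and~\eqref{eq:depth} hold at every angle between the normals, so there are no cases. Third, the displacement $z^j$, which need not be parallel to $n^j$, appears only in a product with the small vector $d$. Its contribution $4\sigma D_j$ is absorbed by the left side of~\eqref{eq:depth}, however large $D_j$ is. For this reason $E_k\to0$ need not be known beforehand, and the bound does not depend on $A_0$.
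\end{remark}

\subsection{Arbitrary Norms}

Now let iteration $k$ use any norm $\|\cdot\|_{(k)}$ in place of $\|\cdot\|_{M_k}$. The optimality condition for a nearest point provides a subgradient $g^k$ of this norm at $z^k$ such that $(g^k)^\top(y-y^k)\ge0$ for all $y\in A$. The algorithm cuts with $n^k:=g^k/\|g^k\|$ for any such $g^k$. For a fixed norm, this includes the cuts that~\cite{auu24} obtains from the dual scalarization.

\begin{corollary}[Convergence rate under arbitrary norms]\label{cor:norms}
Theorem~\ref{thm:rate} remains valid when Assumption~\ref{ass:standing}(c) is replaced by $\sqrt m\,\|z\|\le\|z\|_{(k)}\le\sqrt M\,\|z\|$ for all $z$ and $k$. In particular, $E_k=O(k^{2/(1-q)})$ for every fixed norm on $\mathbb{R}^q$.
\end{corollary}

\begin{proof}
It suffices to check Lemma~\ref{lem:cut} with $D_k:=\|z^k\|_{(k)}/\sqrt m$. Part (i) holds by the choice of $g^k$, and the first two bounds in (ii) are proved as before. A subgradient of the norm at $z^k$ satisfies $(g^k)^\top z^k=\|z^k\|_{(k)}$ and $(g^k)^\top u\le\|u\|_{(k)}$ for all $u$. Taking $u=g^k$ gives $\|g^k\|\le\sqrt M$, and so $(n^k)^\top z^k\ge\|z^k\|_{(k)}/\sqrt M=\theta D_k$.
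\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among the first $k+1$ cuts, two have support points and normals that agree to order $k^{1/(1-q)}$. The later one removes a vertex that the earlier one kept, so its depth is of second order in this quantity. This accounts for the exponent $2/(1-q)$. The metric is used only to compare the depth of a cut with the error and with the length of the displacement.

\subsection{Open Questions}

The bound~\eqref{eq:main} involves only $M_0,\dots,M_k$, and rescaling any of these matrices leaves the iteration unchanged. It therefore holds with $\theta=\kappa_k^{-1/2}$, where $\kappa_k$ is the largest of their condition numbers. This gives $E_k=O(\sqrt{\kappa_k}\,k^{2/(1-q)})$ whenever $\kappa_k=o(k^{2/(q-1)})$. We do not know whether the factor $\sqrt{\kappa_k}$ is necessary. In particular, we do not settle the question of~\cite{adaptive} whether the full rate survives without regularization.

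\end{document}
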